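# A Short Convergence Proof for the Online Split-Complex Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorem of Zhang, Xu, and Wang for the online split-complex gradient algorithm. The key fact is that the squared norm of the gradient, sampled once per training cycle, has finite total variation. Under the original assumption on the activation function, the gradient tends to zero for all positive learning rates that are square summable but not summable. When the stationary set is finite, the weights converge unless they tend to infinity. This exception is missing from the original statement, and examples show that it occurs. The monotonicity of the error follows from the same two inequalities as the convergence.

## 1. Introduction

Complex-valued neural networks (CVNNs) process signals that carry both amplitude and phase. In the split-complex model, one real activation function acts separately on the real and imaginary parts of a neuron's input [1], so the network can be trained by real gradient descent. The weights may be corrected once per pass through the data (batch mode) or after every sample (online mode).

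The batch mode was analyzed in [2], and the online split-complex gradient (OSCG) algorithm by Zhang, Xu, and Wang [3]. Their main result, Theorem 3.8 of [3], concerns the learning rates $\eta_m=\eta_0/(1+N\eta_0m)$ with $N$ large and $\eta_0$ small. It asserts that the gradient of the error tends to zero, and that the weights converge if there are finitely many stationary points. The analysis uses six lemmas. Two are quoted without proof: a lemma on series from [4] and a lemma on cluster points from [5].

Convergence of the gradient is also known from more general theories. There one obtains a weighted sum of squared gradients fairly easily, and the delicate step is to show that the whole gradient sequence tends to zero. Bertsekas and Tsitsiklis [6] do this by ruling out infinitely many crossings between two levels. Orabona [7] simplified their analysis by means of a lemma on sequences, and Li and Milzarek [8] put the crossing argument in an abstract form. Tadić [9] and Qiu, Ma, and Milzarek [10] instead group the iterations into windows of prescribed total step size and estimate the descent across each window.

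Our proof uses no crossings, windows, or auxiliary lemma on series. Up to a summable remainder, one cycle changes the squared gradient norm by at most a constant times the decrease of the error. The squared norm therefore converges, and its limit can only be zero. The closest precedent we know is the idea of following the squared gradient norm along the iteration, used by Bottou [11] and by Bottou, Curtis, and Nocedal [12, Corollary 4.12] for the stochastic gradient method. They expand this function to second order, which requires more smoothness than [3] assumes. Over a complete cycle, a Lipschitz bound turns out to be enough. A related device in continuous time is Tao's alternative to Barbălat's lemma [13].

One part of [3, Theorem 3.8] needs correction: **the assertion about the weights is false as printed.** Its proof applies a lemma about sequences in a compact set without showing that the weights are bounded. We prove the assertion whenever the weights do not tend to infinity. This condition is necessary, and it is weaker than the boundedness tacitly used in [3]. The assertion about the gradient is proved in full, with no restriction on $N$ or $\eta_0$.

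Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Network Structure and Learning Method

The network of [3] has $L$ inputs and one output. We identify its weight vector $\mathbf w^R+i\mathbf w^I\in\mathbb C^L$ with $\mathbf w=(\mathbf w^R,\mathbf w^I)\in\mathbb R^{2L}$ and use the Euclidean norm. The training samples are
$$\mathbf z^q=\mathbf x^q+i\mathbf y^q\in\mathbb C^L,\qquad d^q=d^{q,R}+id^{q,I}\in\mathbb C,\qquad 1\le q\le Q.$$
For the $q$th sample the output neuron receives $U^q=\sum_l w_lz^q_l$, whose real and imaginary parts are linear in $\mathbf w$:
$$U^{q,R}=(\mathbf x^q,-\mathbf y^q)\cdot\mathbf w,\qquad U^{q,I}=(\mathbf y^q,\mathbf x^q)\cdot\mathbf w. \tag{2.1}$$
It returns $f(U^{q,R})+if(U^{q,I})$, where $f:\mathbb R\to\mathbb R$ is the activation function. The error is
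$$E=\sum_{q=1}^QE_q,\qquad E_q(\mathbf w)=\tfrac12\big(f(U^{q,R})-d^{q,R}\big)^2+\tfrac12\big(f(U^{q,I})-d^{q,I}\big)^2. \tag{2.2}$$
Write $\nabla=(\partial/\partial\mathbf w^R,\partial/\partial\mathbf w^I)$. Starting from any $\mathbf w^0$, the OSCG algorithm [3, (2.8)] is
$$\mathbf w^{mQ+q}=\mathbf w^{mQ+q-1}-\eta_m\nabla E_q(\mathbf w^{mQ+q-1}),\qquad m\ge0,\quad 1\le q\le Q. \tag{2.3}$$
We allow any learning rates with
$$\eta_m>0,\qquad \sum_{m=0}^\infty\eta_m=\infty,\qquad\sum_{m=0}^\infty\eta_m^2<\infty. \tag{2.4}$$
For all $\eta_0,N>0$, these include the rates of [3], which are defined by
$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+N,\qquad\text{that is,}\qquad \eta_m=\frac{\eta_0}{1+N\eta_0m}. \tag{2.5}$$

The two assumptions are those of [3].

**(A1)** The functions $f$, $f'$, and $f''$ are bounded on $\mathbb R$.

**(A2)** The stationary set $\Phi_0=\{\mathbf w:\nabla E(\mathbf w)=0\}$ is finite.

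## 3. Main Results

Throughout, $\{\mathbf w^n\}$ is generated by (2.3) with positive learning rates, and
$$G_m=\|\nabla E(\mathbf w^{mQ})\|^2.$$
Our only lemma says that the same quantity, $\eta_mG_m$, controls the decrease of the error and the change of $G_m$.

**Lemma 3.1.** *Under* (A1) *there is a constant $C>0$, depending only on $f$ and the samples, such that for all $m\ge0$,*
$$E(\mathbf w^{(m+1)Q})-E(\mathbf w^{mQ})\le-\eta_mG_m+C\eta_m^2, \tag{3.1}$$
$$|G_{m+1}-G_m|\le C\eta_mG_m+C\eta_m^2. \tag{3.2}$$

A first consequence is the monotonicity theorem [3, Theorem 3.4], which we include although the convergence proof does not use it. The hypothesis $G_0>0$ is implicit in [3, (4.42)] and cannot be dropped (Example 5.3).

**Theorem 3.2.** *Assume* (A1) *and $G_0>0$. Let the rates be given by* (2.5) *with $N\ge2C+2$ and $0<\eta_0\le\min\{G_0/C,\ 1/(2C+2)\}$. Then*
$$E(\mathbf w^{(m+1)Q})\le E(\mathbf w^{mQ})\qquad\text{for all }m\ge0. \tag{3.3}$$

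The main theorem is the following.

**Theorem 3.3.** *Assume* (A1) *and* (2.4). *Then, for every $\mathbf w^0$,*
$$\lim_{n\to\infty}\left\|\frac{\partial E(\mathbf w^n)}{\partial\mathbf w^R}\right\|=\lim_{n\to\infty}\left\|\frac{\partial E(\mathbf w^n)}{\partial\mathbf w^I}\right\|=0. \tag{3.4}$$
*If* (A2) *holds as well, then either $\|\mathbf w^n\|\to\infty$ or*
$$\lim_{n\to\infty}\mathbf w^n=\mathbf w^*\qquad\text{for some }\mathbf w^*\in\Phi_0. \tag{3.5}$$

## 4. Proofs

*Proof of Lemma 3.1.* For real $d$, the first two derivatives of $\frac12(f-d)^2$ are $(f-d)f'$ and $(f')^2+(f-d)f''$, and both are bounded by (A1). By (2.1) and (2.2), we can thus fix $K\ge1$ such that each $\nabla E_q$ is bounded by $K/Q$ and is $(K/Q)$-Lipschitz. Then $\nabla E$ is bounded by $K$ and is $K$-Lipschitz, and (2.3) gives
$$\|\mathbf w^{mQ+q}-\mathbf w^{mQ}\|\le K\eta_m,\qquad0\le q\le Q. \tag{4.1}$$

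Put $\mathbf g=\nabla E(\mathbf w^{mQ})$ and $\Delta=\mathbf w^{(m+1)Q}-\mathbf w^{mQ}$, so that $\|\mathbf g\|\le K$ and $\|\Delta\|\le K\eta_m$. As usual for incremental methods (compare [6]), one cycle is close to one batch step:
$$\|\Delta+\eta_m\mathbf g\|=\eta_m\Big\|\sum_{q=1}^Q\big(\nabla E_q(\mathbf w^{mQ})-\nabla E_q(\mathbf w^{mQ+q-1})\big)\Big\|\le K^2\eta_m^2. \tag{4.2}$$

On the segment from $\mathbf w^{mQ}$ to $\mathbf w^{(m+1)Q}$, the gradient differs from $\mathbf g$ by at most $K\|\Delta\|$. The mean value theorem and (4.2) therefore give
$$E(\mathbf w^{(m+1)Q})-E(\mathbf w^{mQ})\le\mathbf g\cdot\Delta+K\|\Delta\|^2\le-\eta_mG_m+2K^3\eta_m^2.$$
Likewise $G_{m+1}=\|\mathbf g+\mathbf e\|^2$ with $\|\mathbf e\|\le K\|\Delta\|$. Since (4.2) yields $\|\mathbf g\|\,\|\Delta\|\le\eta_mG_m+K^3\eta_m^2$, expanding the square gives
$$|G_{m+1}-G_m|\le2K\|\mathbf g\|\,\|\Delta\|+K^2\|\Delta\|^2\le2K\eta_mG_m+3K^4\eta_m^2.$$
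Take $C=3K^4$. ∎

*Proof of Theorem 3.2.* By (3.1), it suffices to show that $G_m\ge C\eta_m$ for all $m$. This is a simplified form of the invariant in [3, (4.18)], and it holds for $m=0$ by hypothesis. Suppose it holds for $m$. Since $x=(C+1)\eta_m\le\frac12$, we have $1-x\ge1/(1+2x)$, and (3.2) gives
$$G_{m+1}\ge(1-C\eta_m)G_m-C\eta_m^2\ge C\eta_m(1-x)\ge\frac{C\eta_m}{1+N\eta_m}=C\eta_{m+1}.\qquad∎$$

*Proof of Theorem 3.3.* Summing (3.1) and using $E\ge0$, we get
$$\sum_{m=0}^\infty\eta_mG_m\le E(\mathbf w^0)+C\sum_{m=0}^\infty\eta_m^2<\infty. \tag{4.3}$$
Summing (3.2) now gives $\sum_m|G_{m+1}-G_m|<\infty$, so $G_m$ converges. Its limit is zero, by (4.3) and $\sum_m\eta_m=\infty$. By (4.1),
$$\|\nabla E(\mathbf w^{mQ+q})\|\le\sqrt{G_m}+K^2\eta_m\longrightarrow0,\qquad 0\le q\le Q,$$
which proves (3.4).

The second assertion follows by a classical argument going back to Ostrowski (see [5, Section 14.1]), which we give in full. Assume (A2) and $\|\mathbf w^n\|\not\to\infty$. Then the sequence has a cluster point $\mathbf w^*$, and by (3.4) every cluster point lies in $\Phi_0$. For every sufficiently small $r>0$, the compact shell
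$$S=\{\mathbf w:r\le\|\mathbf w-\mathbf w^*\|\le2r\}$$
misses $\Phi_0$ and so contains no cluster point. The step lengths also tend to zero. Hence there is $n_0$ such that $\mathbf w^n\notin S$ and $\|\mathbf w^{n+1}-\mathbf w^n\|<r$ for all $n\ge n_0$. Choose $n\ge n_0$ with $\|\mathbf w^n-\mathbf w^*\|<r$. The later iterates can neither enter $S$ nor jump across it, so they all stay within distance $r$ of $\mathbf w^*$. Since $r$ is arbitrarily small, (3.5) follows. ∎

## 5. Examples

The first two examples show that the alternative $\|\mathbf w^n\|\to\infty$ cannot be removed from Theorem 3.3, however $N$ and $\eta_0$ are chosen.

**Example 5.1.** The XOR experiment of [3, Section 5] uses $f=\tanh$ and the samples
$$(z^q,d^q)=(-1-i,\,1),\quad(-1+i,\,0),\quad(1-i,\,1+i),\quad(1+i,\,i).$$
With the bias node, $U^q=w_1z^q+w_2$. All four samples satisfy $iz^q+1+i=2d^q$. The derivative of $E$ in the direction $\mathbf v=(i,1+i)\in\mathbb C^2$ is therefore
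$$\frac{d}{dt}E(\mathbf w+t\mathbf v)\Big|_{t=0}=2\sum_{q=1}^4\sum_{J\in\{R,I\}}d^{q,J}\big(f(U^{q,J})-d^{q,J}\big)f'(U^{q,J}).$$
Each $d^{q,J}$ is $0$ or $1$. The terms with $d^{q,J}=0$ vanish, and the others are negative at every $\mathbf w$. Thus $\Phi_0$ is empty, and both (A1) and (A2) hold. By Theorem 3.3, the gradient tends to zero and $\|\mathbf w^n\|\to\infty$ from every starting point.

**Example 5.2.** Requiring $\Phi_0\neq\emptyset$ does not help. Take $L=Q=1$, $z^1=1$, $d^1=0$, and $f(t)=e^{-t^2}$. For $w=a+ib$ we have $E=\frac12(e^{-2a^2}+e^{-2b^2})$, so (A1) holds and $\Phi_0=\{0\}$. One step replaces each coordinate $t\in\{a,b\}$ by $t(1+2\eta_me^{-2t^2})$. Hence $|w^n|$ is nondecreasing, and (3.5) fails for every $w^0\ne0$.

The last example explains the hypothesis $G_0>0$ in Theorem 3.2.

**Example 5.3.** Take $L=1$, $Q=2$, $z^1=z^2=1$, $d^1=1$, $d^2=-1$, and $f=\tanh$. Then $E(a+ib)=1+\tanh^2a+\tanh^2b$, whose unique minimizer is $0$. Start at $w^0=0$ with $0<\eta_0\le\frac12$, and put $\tau=\tanh\eta_0$. The first cycle gives $w^1=\eta_0$ and $w^2=-\eta_0\tau(1-\tau-\tau^2)\ne0$. Thus $E(w^2)>E(w^0)$.

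## 6. Conclusion

The convergence of the OSCG algorithm rests on two estimates for a single training cycle. Summing the first bounds $\sum_m\eta_mG_m$, and summing the second then shows that $G_m$ converges, necessarily to zero. The restrictions on $N$ and $\eta_0$ in [3] are needed only for monotonicity. With finitely many stationary points, the weights converge exactly when they do not tend to infinity. The proof uses only that $E$ is nonnegative and that the sample gradients are bounded and Lipschitz, so it also applies when the samples are reordered in each cycle.
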